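\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pq}{\textsc{ProxQuant}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Res}{Res}

\title{Single-Sample \pq: Sharp Dimension-Free Rates\\ via a Gated Moreau Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
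\maketitle

\begin{abstract}
The \pq\ method of Bai, Wang and Liberty trains a quantized network by alternating stochastic gradient steps with the prox operator of a W-shaped penalty of increasing strength. Their convergence theorem assumes exact gradients, a differentiable penalty and a fixed strength. Later rates for general non-smooth non-convex penalties need a batch size that grows with the accuracy, or a different algorithm.

We prove that the plain iteration, with one sample per step and noise of finite variance, comes within $O(\eps)$ of an $\eps$-stationary point in $O(\eps^{-4})$ steps. The constants do not depend on the dimension, and the strength may increase during the run. The result holds for every sum of blockwise penalties whose convex and concave kinks are separated within each block. This includes the binary and multi-bit penalties of \pq, which are not weakly convex. For the W-shaped penalty, our bound is tight up to a universal constant, jointly in the stepsize, horizon, smoothness, strength, initial gap and variance. A planar example shows that the separation condition cannot be dropped. The proof uses a variant of the Moreau envelope in which a block must pay a fee in order to move.
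\end{abstract}

\section{Introduction}

Storing each weight of a neural network in a few bits saves memory and inference time, but it turns training into a discrete problem. Bai, Wang and Liberty~\cite{BWL} relax this problem to the minimization of $F_\lambda=L+\lambda R$, where $L$ is the loss and $R$ measures the distance to the quantized vectors. Their basic example is the W-shaped regularizer
\begin{equation}\label{eq:W}
R_{\rm bin}(\theta)=\sum_{j=1}^d W(\theta^j),\qquad W(a)=\min\{|a-1|,|a+1|\}.
\end{equation}
Their algorithm, \pq, is the stochastic prox-gradient method with a strength $\lambda_t$ that increases over time.

The main theorem of~\cite{BWL} concerns a $\beta$-smooth loss, a differentiable regularizer, exact gradients and a constant strength. It finds, among $T$ iterates, one with $\norm{\nabla F_\lambda}^2=O(\beta\Delta/T)$, where $\Delta$ is the initial optimality gap. Xu, Jin and Yang~\cite{XJY} allow any lower semicontinuous regularizer and gradient noise of variance $\sigma^2$. With a stepsize $\eta$ of order $1/\beta$, they bound the mean squared subgradient by a multiple of
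\begin{equation}\label{eq:old}
\frac{\Delta}{\eta T}+\sigma^2 .
\end{equation}
Their noise term does not improve for smaller $\eta$, so accuracy $\eps$ takes batches of order $\sigma^2/\eps^2$. Davis and Drusvyatskiy~\cite{DD} obtain a noise term proportional to $\eta\sigma^2$, which permits one sample per step, but they need a weakly convex objective.

The function~\eqref{eq:W} is not weakly convex, because $W$ has a concave kink at $0$. It is not weakly concave either, because of the convex kinks at $\pm1$. For $d\ge2$ the two kinds of kinks cross, for instance at $(1,0)$, so neither property holds even locally. We show that a noise term proportional to $\eta\sigma^2$ holds nevertheless. The paper makes four contributions.
\begin{itemize}
\item We introduce \emph{blockwise $\rho$-separated} regularizers (Section~\ref{sec:class}). The class contains weakly convex functions, sums of distances to scalar or vector codebooks, and squared distances to arbitrary closed sets. Both~\eqref{eq:W} and the multi-bit regularizer of~\cite{BWL} have $\rho=2$ in every dimension.
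\item For this class and every $\eta\le1/(2\beta)$, we bound the mean squared stationarity residual of \pq\ by a universal multiple of
\begin{equation}\label{eq:new}
\frac{\Delta+H}{\eta T}+\min\{1,(\beta+\lambda_T\rho)\eta\}\,\sigma^2
\end{equation}
(Section~\ref{sec:upper}). Here $H$ is the cost of increasing the strength, and $H=0$ for a constant strength. This gives the optimal order $\eps^{-4}$ without mini-batches or momentum.
\item We prove a matching lower bound for the regularizer~\eqref{eq:W} at constant strength (Section~\ref{sec:tight}).
\item We show that the dependence on $\rho$ is necessary. On a sufficiently fine grid, unbiased noise keeps the method away from stationarity on average, however long it runs (Section~\ref{sec:ratchet}).
\end{itemize}

\subsection{Prior work}

\paragraph{Methodologies}
\pq\ was proposed as an alternative to BinaryConnect~\cite{CBD}. Dockhorn et al.~\cite{Dock} note that the theorem of~\cite{BWL} fixes the strength while the implementation increases it, and they analyze a lazy method, ProxConnect. Jin et al.~\cite{PARQ} use convex piecewise affine regularizers with an aggregated proximal method. Ma and Xiao~\cite{MX} study the optimization and statistical properties of piecewise affine regularizers. We keep the non-lazy iteration of~\cite{BWL} and its non-convex regularizers.

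\paragraph{Theories with variance reduction}
Bounds of the form~\eqref{eq:old} are due to Ghadimi, Lan and Zhang~\cite{GLZ} for convex regularizers and to~\cite{XJY} in general. Metel and Takeda~\cite{MT} combine mini-batches with smoothing. Gao, Rodomanov and Stich~\cite{GRS} replace mini-batches by Polyak momentum, for regularizers that are differentiable or convex. In all of these analyses the error of the gradient estimate tends to zero with the target accuracy. In ours it stays of order $\sigma$.

\paragraph{Theories for the plain iteration}
The closest work is that of Davis and Drusvyatskiy~\cite{DD}, who use the Moreau envelope as a potential for weakly convex problems. We take from them the use of an envelope, the notion of stationarity, and the idea of showing that a step contracts towards the proximal point. Our additions are the separation condition and the fee in the envelope. Beyond weak convexity, Davis, Drusvyatskiy, Kakade and Lee~\cite{DDKL} prove asymptotic convergence on tame functions, without a rate. Chzhen and Schechtman~\cite{CS} give rates for the deterministic subgradient method on semialgebraic functions. Their exponent deteriorates with the number of dimensions present in a stratification, and~\eqref{eq:W} has strata of every dimension.

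\section{Preliminaries}

All norms are Euclidean, and $\dist(a,\emptyset)=\infty$. We write $\partial$ for the Fr\'echet subdifferential. We use Fermat's rule, the sum rule with a smooth function, and the product formula for separable sums \cite[Theorem~10.1, Exercise~8.8, Proposition~10.5]{RW}.

\subsection{The stochastic prox-gradient method}

Let $\prox_f(z)=\arg\min_y\{f(y)+\frac12\norm{y-z}^2\}$. The \pq\ iteration is
\begin{equation}\label{eq:pq}
\theta_t\in\prox_{\eta\lambda_tR}\big(\theta_{t-1}-\eta(\nabla L(\theta_{t-1})+\xi_t)\big),\qquad t=1,\dots,T.
\end{equation}
Ties may be broken in any measurable way.

\begin{assumption}\label{ass}
The loss $L:\R^d\to\R$ has a $\beta$-Lipschitz gradient, with $\beta>0$. The regularizer $R:\R^d\to[0,\infty]$ is proper and lower semicontinuous. The strengths $0<\lambda_1\le\dots\le\lambda_T$ and the point $\theta_0$ are deterministic, and
\[
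F_\star:=\inf F_{\lambda_1}>-\infty,\qquad F_{\lambda_1}(\theta_0)-F_\star\le\Delta<\infty .
\]
The pairs $(\xi_t,\theta_t)$ are adapted to a filtration $(\mathcal F_t)$, with $\E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\E\norm{\xi_t}^2\le\sigma^2$.
\end{assumption}

We do not assume that the iterates, the gradients or the noise are bounded.

\subsection{Stationarity at a nearby point}

The subgradient at the iterate itself is too strict a measure for~\eqref{eq:pq}. For any stepsize, there is a convex quadratic regularizer for which $\E\norm{\nabla F_\lambda(\theta_t)}^2\ge\sigma^2/4$ at every step \cite[Proposition~1]{GRS}. Following~\cite{DD}, we ask instead for a small subgradient near the iterate. Define the \emph{residual} by
\begin{equation}\label{eq:res}
\Res_{\lambda,\kappa}(\theta)^2=\inf_{y\in\R^d}\Big\{\dist\big(0,\partial F_\lambda(y)\big)^2+\kappa^2\norm{y-\theta}^2\Big\}.
\end{equation}
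If $\Res_{\lambda,\kappa}(\theta)<\eps$, then a single point within distance $\eps/\kappa$ of $\theta$ has a subgradient of norm less than $\eps$. No convex hull of subgradients is taken. Corollary~\ref{cor} below also computes a point with a small subgradient.

\section{Regularizers with separated kinks}

\subsection{The separation condition}\label{sec:class}

The following definition marks a closed set $A$ that contains all convex kinks. A concave kink is allowed if its size is at most proportional to its distance from $A$.

\begin{definition}[Separated regularizer]\label{def}
Let $\rho\ge0$. A proper lower semicontinuous $r:\R^k\to[0,\infty]$ is \textbf{$\rho$-separated} if there is a closed, possibly empty, set $A\subset\R^k$ with the following properties.
\begin{itemize}
\item[(S1)] On every open ball disjoint from $A$, the function $r-\frac\rho2\norm{\cdot}^2$ is finite and concave.
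\item[(S2)] If $A\neq\emptyset$, then for all $a,a'$ and all $v\in\partial r(a)$, $v'\in\partial r(a')$,
\[
\ip{v'-v}{a'-a}\ge-\rho\,\norm{a'-a}\,\big(\norm{a'-a}+\dist(a,A)\big).
\]
\end{itemize}
We call $R$ \textbf{blockwise $\rho$-separated} if $R(\theta)=\sum_{j=1}^m r_j(\theta^j)$ for a partition $\theta=(\theta^1,\dots,\theta^m)$ of the coordinates, and every $r_j$ is $\rho$-separated.
\end{definition}

The number and sizes of the blocks are arbitrary, and the loss may couple the blocks in any way.

\begin{proposition}[Examples]\label{prop}
The following nonnegative functions are $\rho$-separated.
\begin{enumerate}
\item[(a)] Any proper lower semicontinuous $r$ for which $r+\frac\rho2\norm{\cdot}^2$ is convex.
\item[(b)] $\dist(\cdot,\cQ)^2$ for any nonempty closed $\cQ\subset\R^k$, with $\rho=2$.
\item[(c)] Any $\ell$-Lipschitz piecewise affine function on $\R$ with locally finitely many kinks, whose convex kinks are at distance at least $h$ from its concave kinks, with $\rho=2\ell/h$.
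\item[(d)] $\dist(\cdot,\cQ)$ for a nonempty $\cQ\subset\R^k$ whose points are at least $2h$ apart, with $\rho=4/h$.
\item[(e)] The function equal to $W$ on $[-1,1]$ and to $\infty$ elsewhere, with $\rho=2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}.

\paragraph{Binary weights}
By (c), the regularizer $R_{\rm bin}$ has $\rho=2$. By (b), so does its squared version. Case (e) corresponds to clipping the weights to $[-1,1]$ after each prox step. Parameters kept at full precision form a block with $r_j=0$.

\paragraph{Fixed codebooks}
Case (c) covers ternary and multi-bit grids, as well as the capped $\ell_1$ penalty. Case (d) covers vector quantization.

\paragraph{Adaptive levels}
The $k$-bit regularizer of~\cite{BWL} is the squared distance to the set $\{B\alpha:\alpha\in\R^k,\ B\in\{\pm1\}^{d\times k}\}$. This is a finite union of subspaces, so (b) gives $\rho=2$ for all $k$ and $d$.

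\subsection{The cost of the homotopy}\label{sec:homotopy}

Increasing the strength raises the objective. Put $\delta_t=\lambda_{t+1}-\lambda_t$ for $t<T$. The \emph{homotopy cost} $H$ is any one of the following quantities whose condition holds:
\begin{equation}\label{eq:H}
H=\begin{cases}
0 & \text{if the strength is constant},\\[2pt]
(\lambda_T-\lambda_1)\sup_{\dom R}R & \text{if $R$ is bounded on its domain},\\[2pt]
\displaystyle\sum_{t<T}\Big(\delta_t\,\E R(\theta_t)+\frac{\ell^2\delta_t^2}{\kappa^2\eta}\Big) & \text{if $R$ is $\ell$-Lipschitz on $\R^d$},
\end{cases}
\end{equation}
where $\kappa=\beta+\lambda_T\rho$.

Consider the linear schedule $\lambda_t=\Lambda t/T$ of~\cite{BWL}, parametrized by its final value $\Lambda$. For the clipped binary regularizer, $H\le\Lambda d$ for every $T$. This is also the size of the term $\Lambda R_{\rm bin}(\theta_0)$ of the objective at a point $\theta_0$ far from binary. Without clipping we have $\ell=\sqrt d$, so $H\le\Lambda\big(d/2+\frac1T\sum_t\E R_{\rm bin}(\theta_t)\big)$ once $\kappa\eta T\ge1$.

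\section{Theoretical analysis}

Section~\ref{sec:upper} states the convergence theorem and explains its proof. Section~\ref{sec:tight} shows that it is sharp for the W-shaped regularizer, and Section~\ref{sec:ratchet} shows what happens without separation. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{A convergence theorem for single-sample \pq}\label{sec:upper}

\begin{theorem}[Convergence of stochastic \pq]\label{thm:main}
Let Assumption~\ref{ass} hold, let $R$ be blockwise $\rho$-separated, and set $\kappa=\beta+\lambda_T\rho$. For every $0<\eta\le\frac1{2\beta}$, the iterates~\eqref{eq:pq} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\Res_{\lambda_t,\kappa}(\theta_t)^2\le\frac{19(\Delta+H)}{\eta T}+1311\min\{1,\kappa\eta\}\,\sigma^2 .
\end{equation}
If $\kappa\eta\le1/23$, the two constants can be replaced by $13$ and $247$.
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor}
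In the setting of Theorem~\ref{thm:main}, let $\sigma>0$, let $\bar\Delta>0$ satisfy $\Delta+H\le\bar\Delta$, and take $\eta=\min\{\frac1{2\beta},\sqrt{\bar\Delta/(\kappa\sigma^2T)}\}$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. Then
\[
\E\Res_{\lambda_\tau,\kappa}(\theta_\tau)^2\le\frac{38\beta\bar\Delta}{T}+1330\,\sigma\sqrt{\frac{\kappa\bar\Delta}{T}} .
\]
The right side is at most $\eps^2$ once
\[
T\ge C\Big(\frac{\beta\bar\Delta}{\eps^2}+\frac{(\beta+\lambda_T\rho)\bar\Delta\sigma^2}{\eps^4}\Big),
\]
where $C$ is a universal constant. For such $T$, let $\hat g$ be the average of $\lceil\sigma^2/\eps^2\rceil$ further independent unbiased stochastic gradients at $\theta_\tau$, each of variance at most $\sigma^2$. Let $(\hat y,\hat v)$ minimize
\begin{equation}\label{eq:post}
\norm{\hat g+\lambda_\tau v}^2+\kappa^2\norm{y-\theta_\tau}^2\qquad\text{over } y\in\R^d,\ v\in\partial R(y),
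\end{equation}
up to an additive error $\eps^2$. Then $\E\dist(0,\partial F_{\lambda_\tau}(\hat y))^2\le27\eps^2$.
\end{corollary}

Problem~\eqref{eq:post} splits over the blocks. For a scalar piecewise affine penalty it amounts to comparing one candidate for each piece and one for each convex kink.

\begin{remark}
For $\kappa\eta>1/23$, Theorem~\ref{thm:main} follows from the descent argument of~\cite{BWL,XJY}. That argument needs no separation, and we recall it as~\eqref{eq:classical}. The new case is $\kappa\eta\le1/23$, where the noise term of~\eqref{eq:old} is multiplied by $\kappa\eta$. This lowers the batch size during training from order $\sigma^2/\eps^2$ to one.
\end{remark}

\begin{remark}
For $R=0$ we have $\norm{\nabla L(\theta)}^2\le2\Res_{\lambda,\beta}(\theta)^2$. In this case, for small $\eps$ and large dimension, every algorithm needs $\Omega(\beta\Delta\sigma^2/\eps^4)$ stochastic gradients to reach $\E\norm{\nabla L}\le\eps$~\cite{ACDFSW}. So the exponent in Corollary~\ref{cor} is optimal over our class. Large batches avoid the term $\lambda_T\rho$ in the sample complexity~\cite{XJY}. Theorems~\ref{thm:tight} and~\ref{thm:ratchet} show that it cannot be removed from~\eqref{eq:main}.
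\end{remark}

\paragraph{Idea of the proof}
We view a step of~\eqref{eq:pq} as the addition of noise, followed by a prox-gradient step with an almost exact gradient. We need a potential that the noise raises only to second order and that the second half of the step decreases. The objective fails the first requirement at a convex kink. Its Moreau envelope fails the second at a concave kink, where the proximal point can lie on one side while the iterate moves away on the other.

Let $A_j$ be the set that Definition~\ref{def} assigns to $r_j$. In units where $\kappa=1$, we use the \emph{gated Moreau envelope}
\begin{equation}\label{eq:phi}
\Phi_\lambda(x)=\min_yJ_\lambda(x,y),\qquad
J_\lambda(x,y)=F_\lambda(y)+\frac{23}2\norm{y-x}^2+\frac12\sum_{j:\;y^j\ne x^j}\dist(y^j,A_j)^2 .
\end{equation}
We call the terms of the last sum \emph{fees}. A block near $A_j$ moves almost for free, so convex kinks are smoothed. A block far from $A_j$ either stays fixed or moves a distance comparable to its distance from $A_j$. In the latter case, (S2) controls any concave kink that it crosses. The minimization makes this choice for all blocks at once, and this is why the dimension does not appear.

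\subsection{Tightness for the W-shaped regularizer}\label{sec:tight}

\begin{theorem}[Matching lower bound]\label{thm:tight}
Let $R=R_{\rm bin}$, $\lambda_t\equiv\lambda$ and $\kappa=\beta+2\lambda$. Fix any $\beta,\lambda,\Delta,\sigma>0$, any $0<\eta\le\frac1{2\beta}$ and any integer $T\ge1/(\kappa\eta)$. There are a dimension $d$, a convex loss, an initial point and i.i.d.\ symmetric noise satisfying Assumption~\ref{ass} for which
\[
\frac1T\sum_{t=1}^T\E\Res_{\lambda,\kappa}(\theta_t)^2\ge\frac1{1152}\Big(\frac\Delta{\eta T}+\min\{1,\kappa\eta\}\,\sigma^2\Big).
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:tight} determine the worst-case mean squared residual of binary \pq\ up to a universal factor. In its response to noise, the non-smooth penalty $\lambda R_{\rm bin}$ behaves like a function with an $O(\lambda)$-Lipschitz gradient.
\end{remark}

\subsection{Non-convergence without separation}\label{sec:ratchet}

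The residual~\eqref{eq:res} itself depends on $\kappa$, so one may suspect that $\rho$ enters Theorem~\ref{thm:main} only through this choice. The next result rules this out. It lets us search a ball around the iterate whose radius depends on neither $\rho$ nor $\eta$.

\begin{theorem}[Noise floor on a fine grid]\label{thm:ratchet}
Let $\beta,\lambda,\sigma>0$, $0<\eta\le\frac1{2\beta}$ and $h>\eta\max\{\lambda,\sigma^2/\lambda\}$. On $\R^2$, let $R(u,w)=\dist(u,2h\mathbb Z)$, which is blockwise $\rho$-separated with $\rho=2/h$. There are a convex $\beta$-smooth loss and bounded i.i.d.\ noise with mean zero and variance at most $\sigma^2$ such that~\eqref{eq:pq}, with $\lambda_t\equiv\lambda$ and started at a global minimizer of $F_\lambda$, satisfies
\[
\liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\E\inf_{\norm{y-\theta_t}\le\lambda/(8\beta)}\dist\big(0,\partial F_\lambda(y)\big)\ \ge\ \frac\sigma8\sqrt{\lambda\rho\eta}.
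\]
\end{theorem}

\begin{remark}
For $\lambda=\sigma$ and $h=2\eta\lambda$, the right side equals $\sigma/8$ for every $\eta$. Hence no noise term that vanishes with $\eta$ holds uniformly over $1$-Lipschitz coordinatewise regularizers. The example borrows the principle of a Brownian ratchet~\cite{Reimann}. The prox step erases frequent small kicks in one direction and keeps rare large kicks in the other. The quantized coordinate therefore drifts, and it pulls the second coordinate behind it.
\end{remark}

\section{Conclusion}

With one sample per step, \pq\ converges at the rate of stochastic gradient descent on a smooth function, with smoothness constant $\beta+\lambda_T\rho$. This holds for its non-smooth regularizers and allows an increasing strength. For the W-shaped regularizer at constant strength, the bound is sharp. The analysis does not cover non-smooth losses, the Adam variant used in some experiments of~\cite{BWL}, or the loss of the final rounded network. These remain natural questions for further work.

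\appendix

\section{Additional results on separated regularizers}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Take $A=\R^k$. Then (S1) is vacuous, and (S2) is the monotonicity of the subdifferential of $r+\frac\rho2\norm{\cdot}^2$.

(b) Take $A=\emptyset$. The function $\dist(a,\cQ)^2-\norm a^2=\inf_{q\in\cQ}\{\norm q^2-2\ip aq\}$ is finite and concave.

(c) Let $A$ be the set of convex kinks. Then $r$ is concave on every interval that avoids $A$. If $|a'-a|+\dist(a,A)<h$, both points lie in an open interval of radius $h$ around a convex kink. The function $r$ is convex there, so $(v'-v)(a'-a)\ge0$. Otherwise (S2) follows from $|v'-v|\le2\ell=\rho h$.

(d) Take $A=\{a:\dist(a,\cQ)\le h/2\}$. On a ball disjoint from $A$, each function $\norm{\cdot-q}$ with $q\in\cQ$ has Hessian at most $(2/h)I$. Taking the infimum over $q$ gives (S1). If $\norm{a'-a}+\dist(a,A)<h/2$, both points lie in the open ball of radius $h$ around some $q\in\cQ$, where $r=\norm{\cdot-q}$ is convex. Otherwise (S2) follows from $\norm{v'-v}\le2=\rho h/2$.

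(e) Take $A=\R\setminus(-1,1)$. The function $1-|a|$ is concave, which gives (S1). Subgradients exist only at points with $0<|a|\le1$. The extended-valued function $r$ is convex on each open half-line, so (S2) holds when $a$ and $a'$ have the same sign. Subgradients are at least $-1$ at positive points and at most $1$ at negative points. For opposite signs we therefore have $(v'-v)(a'-a)\ge-2|a'-a|$, while $|a'-a|+\dist(a,A)\ge1$.
\end{proof}

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Properties of the gated envelope}

In this subsection $R$ is blockwise $\rho$-separated, and we fix $\lambda>0$ with
\[
\beta+\lambda\rho\le1,\qquad \inf F_\lambda>-\infty .
\]
We drop the subscript $\lambda$ from $F$, $J$ and $\Phi$. We put $f_j=\lambda r_j$ and write $\nabla_jL$ for the $j$th block of $\nabla L$.

The function $J(x,\cdot)$ in~\eqref{eq:phi} is lower semicontinuous and coercive. It is finite at any $y\in\dom R$ that has $y^j=x^j$ whenever $A_j=\emptyset$. Such a $y$ exists because, by (S1), the corresponding $r_j$ are finite everywhere. So the minimum is attained and finite, and $\inf F\le\Phi(x)\le F(x)$.

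\begin{lemma}[Structure of a minimizer]\label{lem:structure}
Let $y$ minimize $J(x,\cdot)$. Put $D_j=\dist(y^j,A_j)$ and
\[
S=\{j:\ y^j\ne x^j\ \text{ or }\ x^j\in A_j\}.
\]
\begin{enumerate}
\item[(i)] For $j\in S$ we have $D_j\le6\norm{x^j-y^j}$. Moreover, there is a vector $n^j$ of norm $D_j$ such that
\[
w^j:=23(x^j-y^j)-n^j\in\nabla_jL(y)+\partial f_j(y^j).
\]
\item[(ii)] For $j\notin S$ there is a vector $p^j$ with $\norm{p^j}\le6D_j$ such that
\begin{equation}\label{eq:super}
f_j(y^j+s)\le f_j(y^j)+\ip{p^j-\nabla_jL(y)}{s}+\frac{\lambda\rho}2\norm s^2\qquad\text{whenever }\norm s<D_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $j\in S$ the set $A_j$ is nonempty, and the fee of block $j$ equals $D_j^2/2$. This includes the case $y^j=x^j\in A_j$, where both quantities vanish. Let $q$ be a nearest point of $A_j$ to $y^j$, and set $n^j=y^j-q$. The fee at any value $b$ of block $j$ is at most $\frac12\norm{b-q}^2$, with equality at $b=y^j$. So, with the other blocks fixed, $y^j$ minimizes
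\[
b\mapsto L(y^1,\dots,b,\dots,y^m)+f_j(b)+\tfrac{23}2\norm{b-x^j}^2+\tfrac12\norm{b-q}^2 .
\]
Fermat's rule gives the inclusion.

Let $\alpha=\norm{x^j-y^j}$. We may assume $D_j>\alpha$. Then $x^j$ lies in the open ball of radius $D_j$ around $y^j$, on which $f_j-\frac{\lambda\rho}2\norm{\cdot}^2$ is finite and concave. A Fr\'echet subgradient of a concave function is also a supergradient. Hence replacing $y^j$ by $x^j$ increases $F$ by at most
\[
\ip{w^j}{x^j-y^j}+\tfrac{\beta+\lambda\rho}{2}\alpha^2\le23\alpha^2+D_j\alpha+\tfrac12\alpha^2 .
\]
The same replacement lowers the other terms of $J$ by $\frac{23}2\alpha^2+\frac12D_j^2$. By minimality,
\[
0\le12\alpha^2+D_j\alpha-\tfrac12D_j^2=\tfrac12(6\alpha-D_j)(4\alpha+D_j).
\]
Thus $D_j\le6\alpha$.

(ii) Here $y^j=x^j$ and $D_j>0$. By (S1) and the existence of supergradients, some $p^j$ satisfies~\eqref{eq:super}. The bound on its norm is trivial if $D_j=\infty$ or $p^j=0$. Otherwise let $t=D_j/5$, and move $y^j$ by $-tp^j/\norm{p^j}$. The new fee is at most $\frac12(6t)^2$. By minimality,
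\[
0\le-t\norm{p^j}+\tfrac12t^2+\tfrac{23}2t^2+18t^2 .
\]
Thus $\norm{p^j}\le30t=6D_j$.
\end{proof}

We will use the following consequence twice. If $j\in S$ and we change $x^j$ while keeping $y^j$, then the fee of block $j$ does not increase, because it already equals $D_j^2/2$.

\begin{lemma}[Effect of noise]\label{lem:noise}
For every $x$ there is $p\in\R^d$ such that
\[
\Phi(x+s)\le\Phi(x)+\ip ps+18\norm s^2\qquad\text{for all }s\in\R^d .
\]
In particular, $\Phi-18\norm{\cdot}^2$ is concave and $\Phi$ is continuous.
\end{lemma}

\begin{proof}
Take $y$, $S$, $D_j$ and $(p^j)_{j\notin S}$ from Lemma~\ref{lem:structure}, and set $p^j=23(x^j-y^j)$ for $j\in S$. Given $s$, let $I=\{j\notin S:\norm{s^j}<D_j\}$. Define $\tilde y^j=y^j+s^j$ for $j\in I$, and $\tilde y^j=y^j$ otherwise. Smoothness gives
\[
L(\tilde y)-L(y)\le\sum_{j\in I}\Big(\ip{\nabla_jL(y)}{s^j}+\frac\beta2\norm{s^j}^2\Big).
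\]
With this, we bound $J(x+s,\tilde y)-J(x,y)$ block by block.
\begin{itemize}
\item A block $j\in I$ has $\tilde y^j=x^j+s^j$, so it has no fee and no quadratic term. By~\eqref{eq:super}, it contributes at most $\ip{p^j}{s^j}+\frac12\norm{s^j}^2$.
\item A block $j\in S$ has no increase in its fee. It contributes at most $\ip{p^j}{s^j}+\frac{23}2\norm{s^j}^2$.
\item A block $j\notin S\cup I$ has $D_j\le\norm{s^j}$. It contributes at most $\frac{23}2\norm{s^j}^2+\frac12D_j^2\le12\norm{s^j}^2$. Since $\norm{p^j}\le6D_j\le6\norm{s^j}$, this is at most $\ip{p^j}{s^j}+18\norm{s^j}^2$.
\end{itemize}
Summing over the blocks proves the inequality. The finite function $\Phi-18\norm{\cdot}^2$ then has a supergradient at every point, so it is concave and continuous.
\end{proof}

\begin{lemma}[Effect of a prox-gradient step]\label{lem:descent}
Let $0<\eta\le1/23$ and $x,g\in\R^d$. Let $x_+\in\prox_{\eta\lambda R}(x-\eta g)$ and $\zeta=\norm{g-\nabla L(x)}$. There are $y_+\in\dom R$ and $\cE\ge0$ such that
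\begin{gather}
J(x_+,y_+)\le\Phi(x)-\eta\cE+5\eta\zeta^2,\label{eq:dec}\\
\Res_{\lambda,1}(x_+)^2\le12.4\,\cE,\qquad\norm{y_+-x_+}^2\le\cE/50 .\label{eq:cert}
\end{gather}
\end{lemma}

\begin{proof}
Take $y$, $S$, $D_j$, $n^j$ and $w^j$ from Lemma~\ref{lem:structure}, and let $N$ be the complement of $S$. Define $y_+^j=y^j$ for $j\in S$ and $y_+^j=x_+^j$ for $j\in N$. Put
\[
a=x-y,\qquad b=x_+-y_+,\qquad u=y_+-y,\qquad U=\norm u/\eta,\qquad e=\nabla L(y)-g .
\]
The vectors $a$ and $b$ are supported on $S$. The vector $u$ is supported on $N$, where $u^j=x_+^j-x^j$. We write $e^S$ and $e^N$ for the two parts of $e$, and note that $\norm e\le\norm a+\zeta$. Set
\[
\cE=111\norm a^2+\tfrac13U^2+\zeta^2 .
\]
The prox problem splits over the blocks, so Fermat's rule gives
\begin{equation}\label{eq:fermat}
v_+^j:=-g^j-(x_+^j-x^j)/\eta\in\partial f_j(x_+^j)\qquad\text{for all }j.
\end{equation}

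\emph{Step 1: blocks in $S$.}
Let $v^j=w^j-\nabla_jL(y)\in\partial f_j(y^j)$. Since $x_+^j-x^j=b^j-a^j$,
\[
\eta(v_+^j-v^j)=-b^j+(1-23\eta)a^j+\eta n^j+\eta e^j .
\]
Apply (S2) at the points $y^j$ and $x_+^j$. As $\lambda\rho\le1$, it gives $\ip{v_+^j-v^j}{b^j}\ge-\norm{b^j}(\norm{b^j}+D_j)$. Combining these two facts with $\norm{n^j}=D_j\le6\norm{a^j}$, we obtain
\[
(1-\eta)\norm{b^j}\le(1-23\eta)\norm{a^j}+2\eta D_j+\eta\norm{e^j}\le(1-11\eta)\norm{a^j}+\eta\norm{e^j}.
\]
(If $b^j=0$, this is trivial.) Let $\nu=10\eta/(1-\eta)$, so that $10\eta\le\nu\le11\eta<1$. The last inequality reads $\norm{b^j}\le(1-\nu)\norm{a^j}+\nu\norm{e^j}/10$. By convexity of the square, summing over $S$ gives
\begin{equation}\label{eq:contract}
\norm b^2\le(1-\nu)\norm a^2+\frac\nu{100}\norm{e^S}^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:S}
\tfrac{23}2\big(\norm b^2-\norm a^2\big)\le-115\eta\norm a^2+2\eta\norm{e^S}^2 .
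\end{equation}

\emph{Step 2: blocks in $N$.}
Here $x^j=y^j\in\dom f_j$. Comparing $x_+^j$ with $x^j$ in the prox problem gives
\[
f_j(x_+^j)-f_j(x^j)\le-\ip{g^j}{u^j}-\frac{\norm{u^j}^2}{2\eta}.
\]
Sum over $N$ and add $L(y_+)-L(y)\le\ip{\nabla L(y)}u+\frac12\norm u^2$. This yields
\begin{equation}\label{eq:N}
F(y_+)-F(y)\le\eta\Big(\norm{e^N}U-\frac{1-\eta}2U^2\Big)\le\eta\Big(2\norm{e^N}^2-\frac13U^2\Big).
\end{equation}
The last step uses $\norm{e^N}U\le2\norm{e^N}^2+\frac18U^2$ and $\frac{11}{23}-\frac18\ge\frac13$.

\emph{Step 3: decrease.}
In passing from $(x,y)$ to $(x_+,y_+)$, the fees do not increase on $S$ and remain zero on $N$. Adding~\eqref{eq:S} and~\eqref{eq:N}, and using $\norm e^2\le2\norm a^2+2\zeta^2$, we get
\[
J(x_+,y_+)-\Phi(x)\le-\eta\big(111\norm a^2+\tfrac13U^2-4\zeta^2\big).
\]
This is~\eqref{eq:dec}.

\emph{Step 4: stationarity.}
By~\eqref{eq:contract}, $\norm b^2\le\norm a^2+\frac1{50}(\norm a^2+\zeta^2)\le\cE/50$. Define $\omega^j=w^j$ on $S$ and $\omega^j=e^j-u^j/\eta$ on $N$. Lemma~\ref{lem:structure}(i) and~\eqref{eq:fermat} show that $\omega\in\nabla L(y)+\lambda\partial R(y_+)$. On $S$ we have $\norm{w^j}\le29\norm{a^j}$. Therefore
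\[
\dist(0,\partial F(y_+))\le\norm\omega+\norm u\le29\norm a+\norm e+(1+\eta)U\le30\norm a+\tfrac{24}{23}U+\zeta .
\]
By the Cauchy--Schwarz inequality, the square of the right side is at most
\[
\Big(\frac{900}{111}+3\Big(\frac{24}{23}\Big)^2+1\Big)\cE\le12.38\,\cE .
\]
Using $y_+$ as a candidate in~\eqref{eq:res} proves~\eqref{eq:cert}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $\lambda_{T+1}=\lambda_T$ and $\delta_T=0$. In the three cases of~\eqref{eq:H}, let $h_t$ be, respectively,
\[
0,\qquad\delta_t\sup_{\dom R}R,\qquad\delta_tR(\theta_t)+\frac{\ell^2\delta_t^2}{\kappa^2\eta}.
\]
Then $H=\sum_{t=1}^T\E h_t$. The squared residual is an infimum of continuous functions, so it is Borel measurable.

\paragraph{Small stepsizes}
Suppose that $\kappa\eta\le1/23$. Replace $(L,\lambda_t,\xi_t,\eta)$ by $(L/\kappa,\lambda_t/\kappa,\xi_t/\kappa,\kappa\eta)$. This leaves the iterates unchanged. It divides $\beta$, $\kappa$, $\Delta$, $H$, $\sigma$ and the residual by $\kappa$, so it divides both sides of~\eqref{eq:main} by $\kappa^2$. We may thus assume $\kappa=1$, and the three lemmas apply to every $\lambda_t$.

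Apply Lemma~\ref{lem:descent} with
\[
\lambda=\lambda_t,\qquad x=\theta_{t-1}-\eta\xi_t,\qquad g=\nabla L(\theta_{t-1}),\qquad x_+=\theta_t .
\]
Then $\zeta\le\eta\norm{\xi_t}$. The fees do not depend on $\lambda$, so
\[
\Phi_{\lambda_{t+1}}(\theta_t)\le J_{\lambda_t}(\theta_t,y_+)+\delta_tR(y_+).
\]
In the first two cases of~\eqref{eq:H}, $\delta_tR(y_+)\le h_t$. In the third case, \eqref{eq:cert} gives
\[
\delta_tR(y_+)\le\delta_tR(\theta_t)+\delta_t\ell\sqrt{\cE/50}\le h_t+\eta\cE/200 .
\]
Since $0.995/12.4\ge1/13$, in every case
\begin{equation}\label{eq:path}
\Phi_{\lambda_{t+1}}(\theta_t)+\frac\eta{13}\Res_{\lambda_t,1}(\theta_t)^2\le\Phi_{\lambda_t}(\theta_{t-1}-\eta\xi_t)+5\eta^3\norm{\xi_t}^2+h_t .
\end{equation}
This holds on every sample path. It does not involve the auxiliary points $y$ and $y_+$, so these need not be chosen measurably.

Conditionally on $\mathcal F_{t-1}$, the point $\theta_{t-1}$ is fixed and $\xi_t$ has mean zero. Lemma~\ref{lem:noise} therefore gives
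\[
\E\,\Phi_{\lambda_t}(\theta_{t-1}-\eta\xi_t)\le\E\,\Phi_{\lambda_t}(\theta_{t-1})+18\eta^2\sigma^2 .
\]
We have $\Phi_{\lambda_t}\ge F_\star$ because $R\ge0$, and $\Phi_{\lambda_1}(\theta_0)\le F_\star+\Delta$. Take expectations in~\eqref{eq:path}, which are finite by induction, and sum over $t$. As $5\eta\le1$,
\[
\frac\eta{13}\sum_{t=1}^T\E\Res_{\lambda_t,1}(\theta_t)^2\le\Delta+H+19\eta^2\sigma^2T .
\]
This is~\eqref{eq:main} with the constants $13$ and $247$.

\paragraph{Large stepsizes}
Here we follow~\cite{BWL,XJY}. Let $U=\norm{\theta_t-\theta_{t-1}}/\eta$. Compare $\theta_t$ with $\theta_{t-1}$ in the prox problem, and use smoothness and $\eta\beta\le1/2$. This gives
\[
F_{\lambda_t}(\theta_t)-F_{\lambda_t}(\theta_{t-1})\le\eta\norm{\xi_t}U-\tfrac14\eta U^2\le2\eta\norm{\xi_t}^2-\tfrac18\eta U^2 .
\]
By Fermat's rule, $\partial F_{\lambda_t}(\theta_t)$ contains $\nabla L(\theta_t)-\nabla L(\theta_{t-1})-\xi_t-(\theta_t-\theta_{t-1})/\eta$. Hence
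\[
\dist(0,\partial F_{\lambda_t}(\theta_t))^2\le\big(\tfrac32U+\norm{\xi_t}\big)^2\le19\big(\tfrac18U^2+\norm{\xi_t}^2\big).
\]
Also $F_{\lambda_{t+1}}(\theta_t)\le F_{\lambda_t}(\theta_t)+h_t$. Combining these three inequalities and summing gives
\begin{equation}\label{eq:classical}
\frac1T\sum_{t=1}^T\E\dist(0,\partial F_{\lambda_t}(\theta_t))^2\le\frac{19(\Delta+H)}{\eta T}+57\sigma^2 .
\end{equation}
The residual at $\theta_t$ is at most $\dist(0,\partial F_{\lambda_t}(\theta_t))$. If $\kappa\eta>1/23$, then $57\le1311\min\{1,\kappa\eta\}$, and~\eqref{eq:main} follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

The first bound follows by substituting $1/\eta\le2\beta+\sqrt{\kappa\sigma^2T/\bar\Delta}$ and $\eta\le\sqrt{\bar\Delta/(\kappa\sigma^2T)}$ into~\eqref{eq:main}.

For the last claim, let $M(y,v)$ be the objective in~\eqref{eq:post}. Put $\zeta=\norm{\hat g-\nabla L(\theta_\tau)}$, so that $\E\zeta^2\le\eps^2$. For every $y$ we have $\norm{\hat g-\nabla L(y)}\le\zeta+\kappa\norm{y-\theta_\tau}$. Using this once in each direction gives
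\[
\inf M\le4\Res_{\lambda_\tau,\kappa}(\theta_\tau)^2+3\zeta^2,\qquad
\norm{\nabla L(\hat y)+\lambda_\tau\hat v}^2\le3M(\hat y,\hat v)+3\zeta^2 .
\]
Hence $\dist(0,\partial F_{\lambda_\tau}(\hat y))^2\le12\Res_{\lambda_\tau,\kappa}(\theta_\tau)^2+12\zeta^2+3\eps^2$. The expectation of the right side is at most $27\eps^2$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

We use three instances. Each has a separable loss, so the squared residual is a sum over the coordinates. We need two values of the prox operator: $\prox_{\eta\lambda W}(1)=1$, and $\prox_{\eta\lambda W}(z)=z-\eta\lambda$ for $z>1+\eta\lambda$. Also, for every integer $N\ge1/(\kappa\eta)$,
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\min\{t,N\}\ge\frac12\min\{T,N\}\ge\frac12\max\Big\{1,\frac1{\kappa\eta}\Big\}.
\end{equation}
Write $V=\frac1T\sum_{t=1}^T\E\Res_{\lambda,\kappa}(\theta_t)^2$.

\paragraph{The term $\Delta/(\eta T)$}
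Choose $d$ so large that $s=\sqrt{\Delta/(2\eta Td)}\le\lambda$. Take $L(\theta)=-(\lambda-s)\sum_j\theta^j$, no noise, and $\theta_0^j=1+2\eta sT$. Each coordinate of $F_\lambda$ is minimized at $1$ and has slope $s$ on $(1,\infty)$. So the initial gap is $2d\eta s^2T=\Delta$, and
\[
\theta_t^j=1+\eta s(2T-t)\ge1+\eta sT\qquad\text{for }t\le T.
\]
In~\eqref{eq:res}, a candidate $y^j>1$ costs at least $s^2$. A candidate $y^j\le1$ costs at least $(\kappa\eta sT)^2\ge s^2$. Hence $V\ge ds^2=\Delta/(2\eta T)$.

\paragraph{The noise term when $\beta\le\lambda$}
Take $L=0$ and the global minimizer $\theta_0=(1,\dots,1)$. Put $x=\eta\lambda$. Let the coordinates of $-\eta\xi_t$ be independent, equal to $\pm(2+x)$ with probability $p/2$ each, and zero otherwise. Choose $p$ so that $dp(2+x)^2=\eta^2\sigma^2$, with $d$ so large that $pT\le1/2$.

Let $N=\lceil1/x\rceil$ and $1\le n\le\min\{t,N\}$. Consider the event that, up to time $t$, coordinate $j$ receives exactly one kick, and that this kick is upward and occurs at step $t-n+1$. Its probability is $\frac p2(1-p)^{t-1}\ge p/4$. On this event $\theta_t^j=3+x-nx\ge2$, so the coordinate contributes at least $\min\{\lambda^2,\kappa^2\}=\lambda^2$ to the squared residual. The events are disjoint for different $n$. By~\eqref{eq:avg},
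\[
V\ge\frac{\lambda^2dp}8\max\Big\{1,\frac1{\kappa\eta}\Big\}=\frac{\sigma^2}8\Big(\frac x{2+x}\Big)^2\max\Big\{1,\frac1{\kappa\eta}\Big\}.
\]
Since $x\ge\kappa\eta/3$, we have $x/(2+x)\ge\min\{1,\kappa\eta\}/7$. Hence $V\ge\min\{1,\kappa\eta\}\sigma^2/392$.

\paragraph{The noise term when $\lambda\le\beta$}
Take $d=1$, $c=1+2\sigma/\beta$ and $L(\theta)=\frac\beta2(\theta-c)^2-\lambda\theta$. Let $\xi_t=\pm\sigma$ with equal probabilities. Since $W(\theta)-\theta\ge-1$, with equality for $\theta\ge1$, the point $\theta_0=c$ minimizes $F_\lambda$. By induction, $z_t=\theta_t-c$ satisfies
\[
z_t=(1-\eta\beta)z_{t-1}-\eta\xi_t,\qquad|z_t|\le\sigma/\beta .
\]
In~\eqref{eq:res}, a candidate $y>1$ costs $\beta^2(y-c)^2+\kappa^2(y-\theta_t)^2\ge\beta^2z_t^2/2$. A candidate $y\le1$ costs at least $\kappa^2\sigma^2/\beta^2\ge\beta^2z_t^2$.

Let $N=\lceil1/(\eta\beta)\rceil$. As $\eta\beta\le1/2$, we have $(1-\eta\beta)^{2i}\ge1/16$ for $0\le i<N$. Therefore
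\[
\E z_t^2=\eta^2\sigma^2\sum_{i=0}^{t-1}(1-\eta\beta)^{2i}\ge\frac{\eta^2\sigma^2}{16}\min\{t,N\}.
\]
By~\eqref{eq:avg} and $\beta\ge\kappa/3$, we get $V\ge\beta^2\eta\sigma^2/(64\kappa)\ge\kappa\eta\sigma^2/576$.

\medskip
For any parameter values, one of these instances therefore has
\[
V\ge\frac1{576}\max\Big\{\frac\Delta{\eta T},\ \min\{1,\kappa\eta\}\sigma^2\Big\}.
\]
The maximum is at least half the sum, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ratchet}}

Set
\[
p=\frac{\eta^2\sigma^2}{4h^2},\qquad\eps=\sqrt{\frac{\lambda\eta\sigma^2}{8h}},\qquad\gamma=\frac\lambda{4\eps},\qquad\mu=\frac\beta{1+\gamma^2}.
\]
Then $2h\gamma p=\eta\eps$. The assumption on $h$ gives $2hp\le\eta\lambda/2$ and $p<1/4$.

Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(z)=\max\{-2\eps,\min\{\mu z,2\eps\}\}$. Take $L(u,w)=\psi(\gamma u-w)$. This loss is convex, nonnegative and $\beta$-smooth, and $\theta_0=(0,0)$ minimizes $F_\lambda$. Let $B_t$ be i.i.d.\ Bernoulli variables with mean $p$, and let
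\[
\xi_t=\Big(-\frac{2h}\eta(B_t-p),\ 0\Big).
\]
This noise has mean zero and variance $(1-p)\sigma^2$.

Write $\theta_t=(u_t,w_t)$, and suppose that $u_{t-1}\in2h\mathbb Z$. Since $|\partial L/\partial u|\le2\eps\gamma=\lambda/2$, the first coordinate of the prox input lies within $\eta\lambda/2+2hp\le\eta\lambda<h$ of the grid point $u_{t-1}+2hB_t$. The prox operator soft-thresholds towards the nearest grid point by $\eta\lambda$, so it returns this point. By induction, $u_t=u_{t-1}+2hB_t$ for all $t$. The quantity $z_t=\gamma u_t-w_t$ therefore satisfies
\[
z_t=z_{t-1}+2h\gamma B_t-\eta\psi'(z_{t-1}),\qquad
\E[z_t-z_{t-1}\mid\mathcal F_{t-1}]=\eta\big(\eps-\psi'(z_{t-1})\big).
\]
The increments of $z_t$ are bounded, and $z(\eps-\psi'(z))\le\eps^2/\mu$ for all real $z$. Hence $\E z_T^2=O(T)$, and so $\E z_T=o(T)$. Summing the conditional means gives
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\psi'(z_t)=\eps .
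\]

Finally, let $y=(u,w)$ be within distance $\lambda/(8\beta)$ of $\theta_t$. Every element of $\partial F_\lambda(y)$ has second coordinate $-\psi'(\gamma u-w)$, and
\[
|\psi'(\gamma u-w)-\psi'(z_t)|\le\mu\sqrt{1+\gamma^2}\,\frac\lambda{8\beta}\le\frac\lambda{8\gamma}=\frac\eps2 .
\]
Thus $\dist(0,\partial F_\lambda(y))\ge\psi'(z_t)-\eps/2$. Taking the infimum over $y$, then expectations and time averages, gives the lower bound $\eps/2=\frac\sigma8\sqrt{\lambda\rho\eta}$. \qed

\end{document}
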